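# Exact prior mass and posterior rates for Bayesian nonparametric models of populations of networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet process mixtures of distance-based kernels are flexible models for populations of networks. For the Hamming distance, Barile, Lunagómez and Nipoti (2024) proved that every Kullback–Leibler neighborhood has positive prior mass, and deduced posterior consistency. They asked whether this extends to other distances, and how the distance affects rates of convergence. We answer both questions. For an arbitrary distance, we find the exact order of the smallest prior mass of a Kullback–Leibler ball. We also find the exact asymptotics, constant included, around every distribution that excludes some graph. The posterior contracts at the exact rate $1/n$ in Kullback–Leibler divergence at every distribution, and the distance enters the limit law through an explicit gamma component. In contrast, the worst-case squared Hellinger risk has exact order $(\log n)/n$ for every nontrivial distance. Finally, when the number $M$ of node pairs grows, the original model is uniformly consistent if and only if $n/(2^M M\log M)\to\infty$.

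## 1 Introduction

Samples of networks on a common set of nodes arise, for example, when brain connectivity is measured on many subjects. The object of inference is then a probability distribution on a space of graphs. Lunagómez et al. (2021) describe such distributions by a central graph and a dispersion parameter, through a distance between graphs. The Hamming distance gives the centered Erdős–Rényi (CER) family, studied further by Barile et al. (2026). To allow for heterogeneity, Barile et al. (2024) mix CER kernels with a Dirichlet process (DP). Their Theorem 2.1 states that the resulting prior charges every Kullback–Leibler neighborhood, and their Corollary 2.1 deduces strong consistency. Both statements are qualitative and concern a fixed number of nodes. Other distances, and their effect on rates, are left as an open question in Section 7 of that paper.

Several lines of work bear on this question. Dunson and Xing (2009) and Durante et al. (2017) prove full support for related mixture priors on contingency tables and networks. Zhou et al. (2015) obtain rates with logarithmic factors for sparse tensor mixtures. Ghosal et al. (2000) show that logarithmic factors can be avoided when ratios of prior masses are controlled. Such control is not immediate for a DP mixture, because the mixing measure is infinite-dimensional and, in our setting, not identifiable. For Euclidean location kernels and a true finite mixture, Ascolani (2026) gives an evidence lower bound with an explicit exponent and derives nearly parametric rates for the mixing measure.

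Two phenomena found below have parametric precedents. Bochkina and Green (2014) obtain posterior limits with Gaussian and gamma components at boundary points, under assumptions on the prior near the boundary. Watanabe (2009) relates the Bayes generalization error to the exponent of the prior mass of Kullback–Leibler balls. For a DP mixture the local behavior of the prior has to be derived, and this is our main task.

### 1.1 Our contribution

We strengthen Theorem 2.1 and Corollary 2.1 of Barile et al. (2024) in four ways.

i) For every distance, we replace positivity of the prior mass by sharp asymptotics, with explicit pointwise and worst-case exponents.

ii) We prove that the posterior has exactly the parametric rate at every distribution. We identify its limit law at every boundary point and almost every interior point of the simplex.

iii) We show that the worst-case rate is slower by exactly a factor $\log n$, unless all pairs of distinct graphs are equidistant.

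iv) For the CER model with a growing number of nodes, we give a necessary and sufficient condition for uniform consistency.

Section 2 defines the model and states the main theorem. Section 3 deals with rates, Section 4 with large networks, and Section 5 with the limits of our analysis. Complete proofs are in the Supplementary Material that follows the references.

## 2 Modeling framework

### 2.1 Preliminaries

Let $\mathscr G$ be the set of simple undirected graphs on $N\ge2$ labeled nodes, and put $M=\binom N2$ and $D=|\mathscr G|=2^M$. Let $\mathcal P$ be the simplex of probability mass functions on $\mathscr G$. Volume on $\mathcal P$ is Lebesgue measure in any $D-1$ of the coordinates.

If $p\in\mathcal P$ has support $S$ and zero set $Z=\mathscr G\setminus S$, its Kullback–Leibler divergence from $f\in\mathcal P$ can be written as

$$
\mathrm{KL}(p;f)=f(Z)+\sum_{x\in S}p(x)\,\varphi\!\left(\frac{f(x)}{p(x)}\right),\qquad \varphi(r)=r-1-\log r\ge0. \tag{1}
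$$

We set $\mathbb B_\varepsilon(p)=\{f:\mathrm{KL}(p;f)\le\varepsilon\}$ and $h^2(p,f)=\sum_x(\sqrt{p(x)}-\sqrt{f(x)})^2$. We use freely the standard inequalities

$$
\max\{\tfrac12\|p-f\|_1^2,\ h^2(p,f)\}\le\mathrm{KL}(p;f)\le\sum_x\frac{(p(x)-f(x))^2}{f(x)}.
$$

The symbols $\lesssim$ and $\asymp$ hide positive constants. Except in Section 4 and its proof, these may depend on $N$ and on the model. In statements about a fixed $p_*$ they may also depend on $p_*$.

### 2.2 A distance-based nonparametric model

By a *distance* we mean a symmetric function $d$ on $\mathscr G\times\mathscr G$ that is zero on the diagonal and positive elsewhere. The triangle inequality is not needed. For $\vartheta=(x,t)$ in $\Theta=\mathscr G\times(0,1)$, let

$$
\psi(y;\vartheta)=\frac{t^{d(x,y)}}{\sum_{z\in\mathscr G}t^{d(x,z)}},\qquad\text{so that}\qquad \frac{t^{d(x,y)}}D\le\psi(y;\vartheta)\le t^{d(x,y)}. \tag{2}
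$$

This is the spherical network family of Lunagómez et al. (2021), with mode $x$ and dispersion $t$.

**Definition 2.1** (DP mixture of distance-based kernels). Let $c>0$. Let $P_0$ be a probability measure on $\Theta$ whose density, with respect to counting measure times Lebesgue measure, satisfies

$$
\pi_0(x,t)\sim b_x t^{a_x-1}\quad\text{as }t\to0,\qquad a_x,b_x>0,\quad x\in\mathscr G. \tag{3}
$$

The prior $\Pi$ is the law of $\tilde f=\int\psi(\cdot;\vartheta)\,\mathrm d\tilde P(\vartheta)$, where $\tilde P\sim\mathrm{DP}(c,P_0)$.

Given independent observations $X_1,\dots,X_n$ from $p_*\in\mathcal P$, we write $\Pi_n$ for the posterior, $\hat f_n$ for its mean, and $\hat p_n$ for the empirical distribution.

**Remark 1.** The model of Barile et al. (2024), which we call the *CER model*, has $d$ equal to the Hamming distance $d_{\mathrm H}$ and $t=\alpha/(1-\alpha)$. Its kernel is $\alpha^{d_{\mathrm H}(x,y)}(1-\alpha)^{M-d_{\mathrm H}(x,y)}$. Under its base measure, $\alpha$ has the $\mathrm{Beta}(a,b)$ law truncated to $(0,1/2)$. Given $\alpha$, the mode is drawn from the same kernel centered at a fixed graph $\mathcal G_0$. Thus (3) holds with $a_x=a+d_{\mathrm H}(x,\mathcal G_0)$ and $1/b_x=\int_0^{1/2}\alpha^{a-1}(1-\alpha)^{b-1}\mathrm d\alpha$.

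### 2.3 Exact Kullback–Leibler property

Let $S$ be a nonempty proper subset of $\mathscr G$, with complement $Z$. For $x\in S$, let $\rho_x=\min_{z\in Z}d(x,z)$, let $m_x$ be the number of minimizers, and put $\beta_x=a_x/\rho_x$. Define

$$
\gamma(S)=c+\sum_{x\in S}\beta_x,\qquad J_Z=\exp\Big\{-c\int\log\psi(Z;\vartheta)\,\mathrm dP_0(\vartheta)\Big\}.
$$

By (2) and (3), $J_Z$ is finite. With the convention $\gamma(\mathscr G)=0$, set

$$
\lambda(S)=\frac{|S|-1}2+\gamma(S),\qquad \Lambda=\max_{\varnothing\ne S\subseteq\mathscr G}\lambda(S).
$$

We call $p_*$ *regular* in either of two cases. The first is that its support is not all of $\mathscr G$. The second is that it has full support and, for some finite $H$, the total variation of $\Pi-H\,\mathrm{vol}$ on $\{f:\|f-p_*\|_1\le r\}$ is $o(r^{D-1})$ as $r\to0$. By the Lebesgue differentiation theorem for measures, almost every $p_*$ of full support is regular.

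**Theorem 2.1.** *Let $\Pi$ be as in Definition 2.1, for any distance $d$, and let $\varepsilon\in(0,1]$.*

*(a) The smallest prior mass satisfies $\inf_{p\in\mathcal P}\Pi(\mathbb B_\varepsilon(p))\asymp\varepsilon^{\Lambda}$.*

*(b) If $p_*$ has support $S\ne\mathscr G$, then*

$$
\lim_{\varepsilon\to0}\frac{\Pi(\mathbb B_\varepsilon(p_*))}{\varepsilon^{\lambda(S)}}
=\frac{(2\pi)^{(|S|-1)/2}\,\Gamma(c)\,J_Z}{\Gamma(\lambda(S)+1)}\prod_{x\in S}\frac{c\,b_x\,\Gamma(\beta_x)}{\rho_x\,m_x^{\beta_x}\,p_*(x)^{\beta_x+1/2}}.
$$

*(c) If $p_*$ has full support, then*

$$
\Pi(\mathbb B_\varepsilon(p_*))\gtrsim\varepsilon^{(D-1)/2}\qquad\text{and}\qquad\Pi(\mathbb B_{2\varepsilon}(p_*))\lesssim\Pi(\mathbb B_\varepsilon(p_*)).
$$

*If $p_*$ is also regular, then $\varepsilon^{-(D-1)/2}\Pi(\mathbb B_\varepsilon(p_*))$ has a finite positive limit as $\varepsilon\to0$.*

The exponent in (b) has a direct interpretation. Each graph $x\in S$ needs its own component, with dispersion of order $\varepsilon^{1/\rho_x}$, which costs $\varepsilon^{\beta_x}$. Matching the weights costs $\varepsilon^{(|S|-1)/2}$. Making all other components negligible costs $\varepsilon^c$.

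Regularity cannot be dropped from the last statement of (c). In the CER model, let $p_*$ be a single kernel. Restricting only the first stick-breaking weight and atom gives $\Pi(\mathbb B_\varepsilon(p_*))\gtrsim\varepsilon^{(1+c)/2}$, in line with Ascolani (2026, Theorem 1). This is of larger order than $\varepsilon^{(D-1)/2}$ when $c<D-2$. The doubling inequality in (c) holds at such points too.

## 3 Posterior rates of convergence

### 3.1 A fixed data-generating distribution

Let $p_*$ have support $S$ and zero set $Z$. Fix $o\in S$ and put $S'=S\setminus\{o\}$. Let $\Sigma$ be the matrix with entries $p_*(x)\mathbb 1_{\{x=y\}}-p_*(x)p_*(y)$, for $x,y\in S'$.

**Theorem 3.1.** *Let $\Pi$ be as in Definition 2.1.*

*(a) For every $p_*\in\mathcal P$ and every sequence $L_n\to\infty$,*

$$
\Pi_n\Big(\frac1{nL_n}\le\mathrm{KL}(p_*;\tilde f)\le\frac{L_n}n\Big)\to1\quad\text{in probability.}
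$$

*(b) If $p_*$ is regular, the posterior law of $\big(n\tilde f(Z),\ \sqrt n\,(\tilde f(x)-\hat p_n(x))_{x\in S'}\big)$ converges weakly, in probability, to $\mathrm{Gamma}(\gamma(S),1)\otimes\mathrm N(0,\Sigma)$. Moreover,*

$$
n\,\mathrm{KL}(p_*;\hat f_n)\ \xrightarrow{\ d\ }\ \gamma(S)+\tfrac12\chi^2_{|S|-1}.
$$

*Here $\mathrm{Gamma}(0,1)$ and $\chi_0^2$ are point masses at zero.*

The pointwise rate is therefore the same for all distances. The distance acts on the limiting loss, whose mean is $\lambda(S)$. The loss $\mathrm{KL}(p_*;\hat f_n)$ is the one that Barile et al. (2024, Section 4.2) examine by simulation.

**Remark 2.** In the CER model with fixed $a$ and $c$, we have $\Lambda=2^{M-1}(M+O(1))$. This is about $M$ times the interior value $(D-1)/2$. Indeed, $\rho_x\ge1$ and $\sum_xd_{\mathrm H}(x,\mathcal G_0)=DM/2$ give the upper bound. For the lower bound, let $k$ be the largest integer with $2^k-1\le M$. Let $Z$ consist of the graphs whose first $2^k-1$ edge indicators form a word of the Hamming code. Then $|Z|\le2D/M$ and $\rho_x=1$ for all $x\notin Z$, so $\lambda(\mathscr G\setminus Z)\ge DM/2-2D$.

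### 3.2 The worst case

**Theorem 3.2.** *Let $\Pi$ be as in Definition 2.1.*

*(a) There is $C<\infty$ such that, for every $n$, every sample and every $r>0$,*

$$
\Pi_n\Big(\mathrm{KL}(\hat p_n;\tilde f)>\frac{\Lambda\log n+r}n\Big)\le Ce^{-r}.
$$

*(b) If $d$ takes at least two positive values, then, as $n\to\infty$,*

$$
\sup_{p\in\mathcal P}\mathbb E_p\int h^2(p,f)\,\mathrm d\Pi_n(f)\ \asymp\ \sup_{p\in\mathcal P}\mathbb E_p\,h^2(p,\hat f_n)\ \asymp\ \frac{\log n}n.
$$

Part (a) and the strong law of large numbers give strong consistency for every distance. Part (b) covers the CER model for all $N\ge3$. Since $\mathbb E_p h^2(p,\hat p_n)\le(D-1)/n$ for all $p$, the posterior is not rate-minimax, although it has the parametric rate at each fixed distribution.

## 4 Consistency for large networks

We now let the number of nodes vary in the CER model. The hyperparameters $a,b,c$ are fixed, and $\mathcal G_0$ is any deterministic graph on $N$ nodes.

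**Theorem 4.1.** *(a) There are positive constants $C_1,C_2,M_0$, depending only on $a,b,c$, such that for all $M\ge M_0$ and $0<\varepsilon\le1/32$,*

$$
C_1\,2^MM\log\frac M\varepsilon\ \le\ -\log\inf_{p\in\mathcal P}\Pi(\mathbb B_\varepsilon(p))\ \le\ C_2\,2^MM\log\frac M\varepsilon .
$$

*(b) Let $N=N_n\to\infty$. Then $\sup_{p\in\mathcal P}\mathbb E_p\,\Pi_n(\|\tilde f-p\|_1>\zeta)\to0$ for every $\zeta>0$ if and only if*

$$
\frac n{2^MM\log M}\to\infty .
$$

For comparison, the empirical distribution is uniformly consistent as soon as $n/2^M\to\infty$. The additional factor reflects the use of the same $\alpha$ in the kernel and in the prior for its mode. A concentrated component far from $\mathcal G_0$ then has very small prior probability.

## 5 Discussion

For a fixed number of nodes, our results answer the question of Barile et al. (2024) for all kernels of the form (2). Consistency and the pointwise rate do not depend on the distance. At the boundary, the distance determines the limiting loss through the numbers $a_x/\rho_x$. No nontrivial distance avoids the logarithmic factor in the worst case.

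Two matters remain open. We determine the posterior rate at the nonregular interior distributions, but not the exact order of their prior mass or their limit law. Also, Theorem 4.1 concerns the whole simplex. Structured populations, such as mixtures of a few kernels, may be learned from far smaller samples.

---

# Supplementary Material

Section S1 collects known identities for the DP. Sections S2–S5 prove the four theorems in order.

## S1 Identities for the Dirichlet process

Write $\tilde P=\sum_jW_j\delta_{\tilde\vartheta_j}$ in stick-breaking form (Sethuraman, 1994). The atoms are independent draws from $P_0$, independent of the weights, and $\mathbb P(W_1\ge1-r)=r^c$. For $k\ge1$, define

$$
\Delta_k=\Big\{w\in(0,1)^k:\ \bar w:=1-\sum_iw_i>0\Big\},\qquad f_{w,\vartheta}=\sum_{i=1}^kw_i\psi(\cdot;\vartheta_i)+\bar wf',
$$

where $f'\sim\Pi$. For every measurable $F\ge0$, we have the Palm formula

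$$
\mathbb E\sum_{j_1,\dots,j_k\text{ distinct}}F\big(\tilde f,(W_{j_i},\tilde\vartheta_{j_i})_i\big)
=c^k\,\mathbb E\int_{\Theta^k}\!\int_{\Delta_k}F\big(f_{w,\vartheta},(w_i,\vartheta_i)_i\big)\frac{\bar w^{c-1}}{w_1\cdots w_k}\,\mathrm dw\,\mathrm dP_0^k. \tag{S1}
$$

To verify it, draw $k$ values from $\tilde P$. Since $P_0$ is nonatomic, they are distinct with probability $c^k\Gamma(c)/\Gamma(c+k)$, and in that case they are independent with law $P_0$ (Blackwell and MacQueen, 1973). Given these values, $\tilde f$ has the law of $f_{w,\vartheta}$, where the vector $w$ of their weights has density $\bar w^{c-1}\Gamma(c+k)/\Gamma(c)$ and is independent of $f'$ (Ferguson, 1973). Taking the expectation of $F/(w_1\cdots w_k)$ on the event that the values are distinct gives (S1).

In particular, for disjoint sets $A_1,\dots,A_k\subset\Theta$,

$$
\mathbb E\Big[F(\tilde f)\prod_i\tilde P(A_i)\Big]=c^k\,\mathbb E\int_{A_1\times\dots\times A_k}\int_{\Delta_k}F(f_{w,\vartheta})\,\bar w^{c-1}\,\mathrm dw\,\mathrm dP_0^k. \tag{S2}
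$$

For bounded $g\ge0$ and $r>0$, the identity of Cifarelli and Regazzini (1990) reads

$$
\mathbb E\Big(1+r\int g\,\mathrm d\tilde P\Big)^{-c}=\exp\Big\{-c\int\log(1+rg)\,\mathrm dP_0\Big\}.
$$

Take $g=\psi(Z;\cdot)$ with $Z\neq\varnothing$, multiply by $r^c$, and let $r\to\infty$. Monotone convergence gives

$$
\mathbb E\,f'(Z)^{-c}=J_Z<\infty. \tag{S3}
$$

Finally, (2) implies

$$
\tilde P(\{x\}\times(0,1))\le D\tilde f(x). \tag{S4}
$$

## S2 Proof of Theorem 2.1

Part 1 gives a lower bound that is uniform over $\mathcal P$. Part 2 finds the local limit of the prior, and Part 3 applies it to Kullback–Leibler balls. Parts 4 and 5 prove the doubling property.

**Part 1: a uniform lower bound.** Let $p\in\mathcal P$ and $\varepsilon<1/D$. Put $q_x=(1-D\varepsilon)p(x)+\varepsilon$, so that $q\in\mathcal P$, $q_x\ge\varepsilon$ and $|q_x-p(x)|\le D\varepsilon$. Let $o$ maximize $q_x$. Let $d_{\min}$ be the least positive value of $d$, and fix $0<\eta\le1/(4D)$ with $2D\eta^{d_{\min}}\le1/5$. Consider the box

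$$
R=\Big\{f:\ \sum_xf(x)=1,\ \ |f(x)-q_x|\le\eta\sqrt{\varepsilon q_x}\ \text{ for }x\ne o\Big\}.
$$

On $R$ we have $|f(x)-q_x|\le\sqrt{\varepsilon q_x}/4\le q_x/4$ for all $x$, including $o$. Hence $R\subset\mathbb B_{C_0\varepsilon}(p)$, with $C_0$ depending only on $D$. Also $\mathrm{vol}(R)\gtrsim\varepsilon^{(D-1)/2}\prod_xq_x^{1/2}$.

Define

$$
T_x=\min\Big\{1,\ \min_{y\ne x}(q_y/q_x)^{1/d(x,y)}\Big\},\qquad A_x=\{x\}\times(0,\eta T_x].
$$

By (3), $P_0(A_x)\gtrsim T_x^{a_x}$. Given $\vartheta_x\in A_x$ for all $x$, let $\Psi$ be the matrix with entries $\Psi_{yx}=\psi(y;\vartheta_x)$, and let $\Psi'_{yx}=\Psi_{yx}q_x/q_y$. By (2), the off-diagonal entries of $\Psi'$ are at most $\eta^{d_{\min}}$, and its diagonal entries lie in $[1-D\eta^{d_{\min}},1]$. In the $\ell^\infty$ operator norm, therefore, $\|\Psi'-I\|\le1/5$ and $\|\Psi'^{-1}-I\|\le1/4$.

Let $0<\bar w\le\min_xq_x/4$, $f'\in\mathcal P$ and $f\in R$. The numbers $(f(x)-\bar wf'(x))/q_x$ lie in $[1/2,5/4]$. It follows that $w=\Psi^{-1}(f-\bar wf')$ has positive entries. They sum to $1-\bar w$, because the columns of $\Psi$ sum to one.

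The eigenvalues of the stochastic matrix $\Psi$ have modulus at most one, so $\Psi$ does not increase volume on the zero-sum hyperplane. For fixed $\bar w$, $f'$ and $\vartheta$, the set of $w$ with $f_{w,\vartheta}\in R$ thus has $(D-1)$-dimensional volume at least $\mathrm{vol}(R)$.

By (S4), $\prod_x\tilde P(A_x)\lesssim\prod_xq_x$ when $\tilde f\in R$. Applying (S2) with $F=\mathbb 1_R$ and integrating over $\bar w$, we obtain

$$
\Pi(\mathbb B_{C_0\varepsilon}(p))\gtrsim\varepsilon^{(D-1)/2}\big(\min_xq_x\big)^c\prod_xq_x^{-1/2}T_x^{a_x}, \tag{S5}
$$

uniformly in $p$. For a fixed $p$ of full support, all $q_x$ are bounded away from zero. This proves the first bound in (c).

In general, write $q_x=\varepsilon^{e_x}$ with $e\in[0,1]^{\mathscr G}$. The right side of (S5) equals $\varepsilon^{\Phi(e)}$, where

$$
\Phi(e)=\frac{D-1}2-\frac12\sum_xe_x+c\max_xe_x+\sum_xa_x\max_{y\ne x}\frac{(e_y-e_x)_+}{d(x,y)}.
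$$

This function is convex, so its maximum on the cube is attained at a vertex. At the vertex $e=\mathbb 1_{\mathscr G\setminus S}$ with $S\ne\varnothing$, it equals $\lambda(S)$. At the remaining vertex it equals $c-1/2<\Lambda$. Hence $\Phi\le\Lambda$, which proves the lower bound in (a).

**Part 2: the local limit of the prior.** Let $p_*$ be regular, and take $S,Z,o,S',\Sigma$ as in Section 3.1. Write $s=|S|$, $\gamma=\gamma(S)$ and $\lambda=\lambda(S)$. Introduce the coordinates

$$
u=f(Z)/\varepsilon,\qquad v=\big(f(x)-p_*(x)\big)_{x\in S'}/\sqrt\varepsilon .
$$

Let $\nu_\gamma(\mathrm du)=u^{\gamma-1}\mathrm du/\Gamma(\gamma)$ for $\gamma>0$, and let $\nu_0=\delta_0$. We claim that there is $H\in(0,\infty)$ such that

$$
\varepsilon^{-\lambda}\int g(u,v)\,\mathrm d\Pi\ \longrightarrow\ H\iint g(u,v)\,\nu_\gamma(\mathrm du)\,\mathrm dv \tag{S6}
$$

for every continuous $g$ with compact support in $[0,\infty)\times\mathbb R^{s-1}$.

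If $Z=\varnothing$, then (S6) follows from the definition of regularity, and $H>0$ by Part 1. Suppose now that $Z\ne\varnothing$. We may assume that $g\ge0$ and that $g$ vanishes outside $\{u\le L,\ \|v\|_1\le L\}$. Fix $K>L/\min_{x\in S}p_*(x)$. For $\varepsilon<1/K$, put

$$
A_x=\{(x,t):t^{\rho_x}\le K\varepsilon\},\qquad x\in S.
$$

Outside $\bigcup_xA_x$ we have $\psi(Z;\vartheta)\ge K\varepsilon/D$. Where $g\ne0$, the complement of this union therefore has $\tilde P$-mass at most $DL/K$. The kernels indexed by $A_x$ converge uniformly to $\delta_x$. So, uniformly on $\{g\ne0\}$,

$$
|\tilde P(A_x)-p_*(x)|\le DL/K+o(1). \tag{S7}
$$

Apply (S2) to $I_\varepsilon=\varepsilon^{-\lambda}\mathbb E[g(u,v)\prod_{x\in S}\tilde P(A_x)]$, using $\bar w$ and $(w_x)_{x\in S'}$ as coordinates on $\Delta_s$. Substitute $t_x=\varepsilon^{1/\rho_x}\tau_x$ and $\bar w=\varepsilon r$.

For fixed $\bar w$, $\vartheta$ and $f'$, the map $(w_x)_{x\in S'}\mapsto(f_{w,\vartheta}(y))_{y\in S'}$ is affine. Its matrix has entries $\psi(y;\vartheta_x)-\psi(y;\vartheta_o)$ and tends uniformly to the identity. We may thus replace $(w_x)_{x\in S'}$ by $v$, with Jacobian $\varepsilon^{(s-1)/2}(1+o(1))$.

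By (3), the powers of $\varepsilon$ cancel. The integrand is then bounded by a constant times

$$
\mathbb 1\big\{\|v\|_1\le L,\ r\le L/f'(Z)\big\}\,r^{c-1}\prod_{x\in S}\tau_x^{a_x-1}\mathbb 1\{\tau_x^{\rho_x}\le K\},
$$

which is integrable by (S3). For fixed $(f',r,\tau,v)$, we have $w_x\to p_*(x)$ for all $x\in S$. Hence eventually $w\in\Delta_s$, and $u\to rf'(Z)+\sum_xp_*(x)m_x\tau_x^{\rho_x}$. By dominated convergence,

$$
I_\varepsilon\to c^s\,\mathbb E\int g\Big(rf'(Z)+\sum_{x\in S}p_*(x)m_x\tau_x^{\rho_x},\,v\Big)\,r^{c-1}\,\mathrm dr\,\mathrm dv\prod_{x\in S}b_x\tau_x^{a_x-1}\,\mathrm d\tau_x .
$$

The restrictions $\tau_x^{\rho_x}\le K$ are redundant here, by the choice of $K$.

Take the $s+1$ summands in the first argument of $g$ as new variables. The Dirichlet integral and (S3) show that the limit equals $H\prod_{x\in S}p_*(x)\iint g\,\mathrm d\nu_\gamma\,\mathrm dv$, where

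$$
H=\Gamma(c)\,J_Z\prod_{x\in S}\frac{c\,b_x\,\Gamma(\beta_x)}{\rho_x\,m_x^{\beta_x}\,p_*(x)^{\beta_x+1}}.
$$

This limit does not depend on $K$. Using (S7) and then letting $K\to\infty$ proves (S6).

**Part 3: Kullback–Leibler balls.** By (1) and Pinsker's inequality, $u\le1$ and $\|v\|_1\le\sqrt2$ on $\mathbb B_\varepsilon(p_*)$. A Taylor expansion in (1) gives, uniformly for bounded $(u,v)$,

$$
\mathrm{KL}(p_*;f)/\varepsilon=G(u,v)+o(1),\qquad G(u,v)=u+\tfrac12v^\top\Sigma^{-1}v. \tag{S8}
$$

Let $\mu=H\,\nu_\gamma\otimes\mathrm dv$. By scaling, $\mu(G\le r)=r^\lambda\mu(G\le1)$. In particular $\mu(G=1)=0$, and (S6) yields $\varepsilon^{-\lambda}\Pi(\mathbb B_\varepsilon(p_*))\to\mu(G\le1)$. Since $\det\Sigma=\prod_{x\in S}p_*(x)$,

$$
\Gamma(\lambda+1)\,\mu(G\le1)=\int e^{-G}\,\mathrm d\mu=H(2\pi)^{(s-1)/2}\prod_{x\in S}p_*(x)^{1/2}.
$$

This proves (b) and the last statement of (c). A regular $p_*$ whose support attains $\Lambda$ gives the upper bound in (a).

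**Part 4: doubling in the interior.** Fix $\omega\in(0,1/D)$, and let $V_p(r)=\Pi(\|f-p\|_1\le r)$. We show that there is $A<\infty$ such that

$$
V_p(2r)\le A\,V_p(r)\qquad\text{for all }r>0\text{ and all }p\text{ with }\min_xp(x)\ge\omega. \tag{S9}
$$

Put $L=1+8/\omega$. Let $Y$ be the number of weights $W_j$ in $[r,Lr]$, let $Y^{[k]}=Y(Y-1)\cdots(Y-k+1)$, and let $E=\{\|\tilde f-p\|_1\le r\}$. We bound factorial moments of $Y$ on $E$ from below and from above.

*Inserting atoms.* Choose $t_0$ so small that, for all choices $\vartheta_x\in\{x\}\times(0,t_0]$, the matrix $\Psi_{yx}=\psi(y;\vartheta_x)$ satisfies $\|\Psi^{-1}-I\|\le\omega/4$ in the $\ell^1$ operator norm. Suppose that $Lr\le1/2$ and $\|f'-p\|_1\le2r$. Set

$$
\sigma=8r/\omega,\qquad q=p+\frac{1-\sigma}\sigma(p-f'),\qquad w^*=\sigma\Psi^{-1}q .
$$

Then $\|q-p\|_1\le\omega/4$, so $q\in\mathcal P$. Consequently $w^*_x\ge\sigma\omega/2=4r$, $\sum_xw_x^*=\sigma$ and $f_{w^*,\vartheta}=p$.

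Every $w\in\mathbb R^D$ with $\|w-w^*\|_1\le r/2$ lies in $[r,Lr]^D$, has $\bar w\ge1/2$, and satisfies $\|f_{w,\vartheta}-p\|_1\le r$. These $w$ form a set of volume of order $r^D$, on which $\prod_xw_x\le(Lr)^D$. By (S1), there is $K_1$, independent of $p$ and $r$, such that

$$
V_p(2r)\le K_1\,\mathbb E\big[Y^{[D]}\mathbb 1_E\big]. \tag{S10}
$$

*Deleting atoms.* Suppose that $kLr\le1/2$ and $w\in[r,Lr]^k$. Then $\bar w^{c-1}\le2$ and $\|f_{w,\vartheta}-f'\|_1\le2kLr$. By (S1),

$$
\mathbb E\big[Y^{[k]}\mathbb 1_E\big]\le2(c\log L)^k\,V_p(3kLr). \tag{S11}
$$

*Induction over scales.* Fix positive integers $k$ and $j$ with $2^{j+1}\ge3kL$ and $k>D(j+1)$. This is possible because $j$ need only grow logarithmically in $k$. For every integer $m\ge2k$, treating $Y\le m$ and $Y>m$ separately gives

$$
Y^{[D]}\le m^D+(2/m)^{k-D}\,Y^{[k]}.
$$

Put $r_0=1/(2kL)$. For $r\le r_0$, (S10) and (S11) now yield

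$$
V_p(2r)\le K_1m^D\,V_p(r)+K_2m^{D-k}\,V_p(2^{j+1}r), \tag{S12}
$$

with $K_2$ independent of $m$, $p$ and $r$. Let $A=2K_1m^D$, and choose $m$ so large that

$$
K_2m^{D-k}A^j\le\tfrac12\qquad\text{and}\qquad A\inf_pV_p(r_0)\ge1.
$$

The first condition can be met because $k>D(j+1)$. The second can be met because the infimum is positive by Part 1.

The second condition gives (S9) for $r\ge r_0$. Let $r<r_0$, and suppose that (S9) holds at all radii at least $2r$. Then $V_p(2^{j+1}r)\le A^jV_p(2r)$, so (S12) gives

$$
V_p(2r)\le\tfrac A2V_p(r)+\tfrac12V_p(2r).
$$

This is (S9) at radius $r$. Induction over the intervals $[2^{-i-1}r_0,2^{-i}r_0)$ proves (S9) for all $r$.

**Part 5: growth of the prior mass.** Fix any $p_*\in\mathcal P$, and let $U(\varepsilon)=\Pi(\mathbb B_\varepsilon(p_*))$. We claim that there are $\ell_1,\ell_2>0$ such that, for $\varepsilon\le1$ and $T\ge1$,

$$
U(T\varepsilon)\lesssim T^{\ell_1}U(\varepsilon),\qquad U(\varepsilon/T)\lesssim T^{-\ell_2}U(\varepsilon). \tag{S13}
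$$

If $p_*$ does not have full support, this follows from $U\le1$ and from $U(\varepsilon)\asymp\varepsilon^{\lambda(S)}$ on $(0,1]$.

If $p_*$ has full support, then $\mathrm{KL}(p_*;f)\asymp\|f-p_*\|_1^2$ near $p_*$. Together with Pinsker's inequality and (S9), with $\omega=\min_xp_*(x)/2$, this gives $U(\varepsilon)\asymp V_{p_*}(\sqrt\varepsilon)$. Iterating (S9) proves the first bound in (S13).

For the second bound, let $r$ be small and choose $p$ with $\|p-p_*\|_1=3r$. Then $V_p(r)\ge A^{-2}V_p(4r)\ge A^{-2}V_{p_*}(r)$. The balls of radius $r$ around $p$ and $p_*$ are disjoint, so

$$
V_{p_*}(4r)\ge(1+A^{-2})V_{p_*}(r).
$$

Iteration proves the second bound. The first bound with $T=2$ completes the proof of (c). ∎

## S3 Proof of Theorem 3.1

Write $\mathcal L_n(f)=\prod_if(X_i)/p_*(X_i)$ and $k(f)=n\,\mathrm{KL}(p_*;f)$. Let $\Omega_{n,L}$ be the set of samples in $S^n$ for which

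$$
\max_{x\in S}|\hat p_n(x)/p_*(x)-1|\le L/\sqrt n.
$$

By Chebyshev's inequality, its probability tends to one as $L\to\infty$, uniformly in $n$. It therefore suffices to argue on $\Omega_{n,L}$, for fixed $L$ and $n\ge16L^2$.

**Part 1: the rate.** Direct calculation gives

$$
-\frac1n\log\mathcal L_n(f)=f(Z)+\sum_{x\in S}\hat p_n(x)\,\varphi\!\left(\frac{f(x)}{p_*(x)}\right)-\sum_{x\in S}\Big(\frac{\hat p_n(x)}{p_*(x)}-1\Big)\big(f(x)-p_*(x)\big). \tag{S14}
$$

Comparing with (1) and using Pinsker's inequality, we get

$$
|\log\mathcal L_n+k|\le k/4+L\sqrt{2k}\le k/2+2L^2.
$$

Hence $\mathcal L_n\le e^{-k/2+2L^2}$ and $\int\mathcal L_n\,\mathrm d\Pi\ge e^{-3/2-2L^2}U(1/n)$.

For $T\ge1$, split $\{k>T\}$ into the shells $\{2^iT<k\le2^{i+1}T\}$. By (S13), with constants depending on $L$,

$$
\int_{\{k>T\}}(1+k)\,\mathrm d\Pi_n\lesssim\sum_{i\ge0}(2^{i+1}T)^{\ell_1+1}e^{-2^iT/2}\lesssim e^{-T/4}. \tag{S15}
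$$

Similarly, $\Pi_n(k\le1/T)\lesssim U(1/(nT))/U(1/n)\lesssim T^{-\ell_2}$. These two bounds prove (a).

**Part 2: the limit law.** Use the coordinates $(u,v)$ with $\varepsilon=1/n$, and put $\xi_n=\sqrt n\,(\hat p_n(x)-p_*(x))_{x\in S'}$. By (S14), uniformly on $\Omega_{n,L}$ and for bounded $(u,v)$,

$$
-\log\mathcal L_n=u+\tfrac12v^\top\Sigma^{-1}v-\xi_n^\top\Sigma^{-1}v+o(1).
$$

Take any deterministic sequence of samples in $\Omega_{n,L}$, and any subsequence along which $\xi_n$ converges, say to $\xi$. Since $u\le k$ and $\|v\|_1\le\sqrt{2k}$, (S15) shows that $(u,v)$ is tight and uniformly integrable under the posteriors.

By (S6) and the expansion above, the posterior law of $(u,v)$ converges to the probability measure proportional to

$$
\exp\{-u-\tfrac12v^\top\Sigma^{-1}v+\xi^\top\Sigma^{-1}v\}\,\nu_\gamma(\mathrm du)\,\mathrm dv.
$$

This measure is $\mathrm{Gamma}(\gamma,1)\otimes\mathrm N(\xi,\Sigma)$, and the means converge as well. The limit law of $(u,v-\xi_n)$ does not depend on the samples or the subsequence. Its convergence is thus uniform over $\Omega_{n,L}$, which proves the first statement of (b).

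It also follows that $\hat f_n$ has coordinates $(\gamma,\xi_n)+o_{\mathbb P}(1)$. By (S8),

$$
n\,\mathrm{KL}(p_*;\hat f_n)=\gamma+\tfrac12\xi_n^\top\Sigma^{-1}\xi_n+o_{\mathbb P}(1).
$$

The central limit theorem for $\xi_n$ completes the proof. ∎

## S4 Proof of Theorem 3.2

**Part 1: upper bounds.** The density of $\Pi_n$ with respect to $\Pi$ is proportional to $\exp\{-n\,\mathrm{KL}(\hat p_n;f)\}$. For all $\varepsilon,\varepsilon'>0$, therefore,

$$
\Pi_n\big(\mathrm{KL}(\hat p_n;\tilde f)>\varepsilon'\big)\le\frac{e^{-n(\varepsilon'-\varepsilon)}}{\inf_p\Pi(\mathbb B_\varepsilon(p))}. \tag{S16}
$$

With $\varepsilon=1/n$, Theorem 2.1(a) gives (a). Integrating (a) over $r$ gives $\int\mathrm{KL}(\hat p_n;f)\,\mathrm d\Pi_n\le(\Lambda\log n+C)/n$. The upper bounds in (b) follow from

$$
h^2(p,f)\le2h^2(p,\hat p_n)+2\,\mathrm{KL}(\hat p_n;f),\qquad\mathbb E_ph^2(p,\hat p_n)\le(D-1)/n,
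$$

and the convexity of $h^2(p,\cdot)$.

**Part 2: an unfavorable sequence.** There is a graph $o$ for which $d(o,\cdot)$ takes at least two positive values. Otherwise symmetry would make $d$ constant off the diagonal. Let $d_1<d_2$ be the two smallest of these values, and put

$$
S_1=\{y:d(o,y)=d_1\},\qquad S=S_1\cup\{o\},\qquad Z=\mathscr G\setminus S.
$$

Define $\rho_x$ and $\beta_x$ for this $S$, and set $\rho_z=0$ for $z\in Z$. Note that $\rho_o=d_2$. For a constant $\kappa>0$ to be chosen, let

$$
\varepsilon=\kappa(\log n)/n,\qquad\tau=\varepsilon^{1/d_2},\qquad\sigma=\tau^{d_1}.
$$

Then $\sigma\to0$ and $\varepsilon/\sigma\to0$. Let $p_n$ be the kernel $\psi(\cdot;o,\tau)$ conditioned on $S$, that is,

$$
p_n(o)=\frac1{1+|S_1|\sigma},\qquad p_n(y)=\frac\sigma{1+|S_1|\sigma}\quad(y\in S_1).
$$

Fix $\eta>0$ with $(D\eta)^{d_1/d_2}\le1/8$. We shall prove that

$$
\mathbb E_{p_n}\Pi_n\big(\tilde f(Z)\le\eta\varepsilon\big)\to0. \tag{S17}
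$$

This gives both lower bounds in (b), because $h^2(p_n,f)\ge f(Z)$ for every $f$, and $\hat f_n(Z)\ge\eta\varepsilon\,\Pi_n(\tilde f(Z)>\eta\varepsilon)$.

By (a) with $r=\log n$, and Markov's inequality for $h^2(p_n,\hat p_n)$, it is enough to show that $\mathbb E_{p_n}\Pi_n(E)\to0$, where

$$
E=\{f:\ f(Z)\le\eta\varepsilon,\ \ h^2(p_n,f)\le4(\Lambda+1)(\log n)/n\}.
$$

**Part 3: the prior mass of $E$.** On $E$ we have $|f(y)-p_n(y)|\lesssim\sqrt{\varepsilon\sigma}$ for $y\in S_1$. In particular $f(y)\sim\sigma$ and $f(o)\to1$, uniformly. By (2), $\tilde f\in E$ also implies

$$
\int t^{\rho_x}\,\mathrm d\tilde P(x,t)\le D\eta\varepsilon. \tag{S18}
$$

Let $A_o=\{o\}\times(0,\tau]$, and let $A_y=\{(y,t):t^{\rho_y}\le\varepsilon/\sigma\}$ for $y\in S_1$. By (S4) and (S18), for large $n$,

$$
\tilde P(A_o)\ge1-D(1-\tilde f(o))-D\eta\ge1/2.
$$

Now fix $y\in S_1$. The atoms outside $A_y$ contribute to $\tilde f(y)$ in three ways.

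- Atoms with mode $o$ contribute at most $\int_{\{x=o\}}t^{d_1}\mathrm d\tilde P\le(D\eta\varepsilon)^{d_1/d_2}\le\sigma/8$, by Jensen's inequality and (S18).
- Atoms with another mode that lie outside $\bigcup_{y'\in S_1}A_{y'}$ have total mass at most $D\eta\sigma\le\sigma/8$, by (S18).
- Atoms in $A_{y'}$ with $y'\ne y$ contribute $o(\sigma)$. Indeed, their mass is $O(\sigma)$ by (S4), and their dispersions tend to zero uniformly.

Thus $\tilde P(A_y)\ge\sigma/2$ on $E$ for large $n$, and

$$
\Pi(E)\le\frac4\sigma\,\mathbb E\big[\mathbb 1_E(\tilde f)\,\tilde P(A_o)\tilde P(A_y)\big].
$$

Apply (S2) with coordinates $(\bar w,w_y)$. Membership in $E$ forces $\bar w\le\varepsilon/f'(Z)$. For fixed $\bar w$, the value $f_{w,\vartheta}(y)$ is affine in $w_y$, with slope $\psi(y;\vartheta_y)-\psi(y;\vartheta_o)\ge1/2$. So $w_y$ is confined to an interval of length $O(\sqrt{\varepsilon\sigma})$. By (3) and (S3),

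$$
\Pi(E)\lesssim\varepsilon^c\,\tau^{a_o}\sqrt{\varepsilon/\sigma}\ (\varepsilon/\sigma)^{\beta_y}. \tag{S19}
$$

The constant here may depend on $\kappa$.

**Part 4: comparison with a single kernel.** Consider the event that $W_1\ge1-\varepsilon$ and $\tilde\vartheta_1=(o,t)$ with $|t/\tau-1|\le\sqrt{\varepsilon/\sigma}$. Its probability is of order $\varepsilon^c\tau^{a_o}\sqrt{\varepsilon/\sigma}$.

On this event, (2) gives $\tilde f(Z)=O(\varepsilon)$ and $|\tilde f(x)-p_n(x)|=O(\sqrt{\varepsilon\sigma})$ for $x\in S$. By (1), for large $n$, $\tilde f$ then belongs to

$$
B=\Big\{f:\ \mathrm{KL}(p_n;f)\le K_3\varepsilon,\ \ \sum_{x\in S}p_n(x)\log^2\frac{p_n(x)}{f(x)}\le K_3\varepsilon\Big\},
$$

where $K_3$ does not depend on $\kappa$. By (S19), $\Pi(E)/\Pi(B)\lesssim\varepsilon^\delta$, with $\delta=\beta_y(1-d_1/d_2)>0$.

Let $\mathcal L_n$ be the likelihood ratio with respect to $p_n$. Jensen's and Chebyshev's inequalities, as in Ghosal et al. (2000, Lemma 8.1), give

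$$
\int\mathcal L_n\,\mathrm d\Pi\ge e^{-2K_3n\varepsilon}\,\Pi(B)
$$

with probability at least $1-1/(K_3n\varepsilon)$. Moreover, $\mathbb E_{p_n}\int_E\mathcal L_n\,\mathrm d\Pi\le\Pi(E)$. Hence

$$
\mathbb E_{p_n}\Pi_n(E)\lesssim1/\log n+n^{2K_3\kappa}\varepsilon^\delta .
$$

The right side tends to zero when $\kappa<\delta/(2K_3)$. This proves (S17). ∎

## S5 Proof of Theorem 4.1

We parametrize the kernel by $\alpha$. For a threshold $\alpha_0<1/2$, write $A_x=\{(x,\alpha):\alpha\le\alpha_0\}$. In this section, constants do not depend on $M$, $\varepsilon$ or $\mathcal G_0$.

**Part 1: lower bound on the prior mass.** Take $\alpha_0=\varepsilon/(4M)$, so that $\psi(x;\vartheta)\ge1-\varepsilon/4$ on $A_x$. If $\vartheta_x\in A_x$ and $w_x\ge(1-\varepsilon/4)p(x)$ for all $x$, then $f_{w,\vartheta}\ge e^{-\varepsilon}p$. Such weights form a translate of $(\varepsilon/4)\Delta_D$. Since $\prod_x\tilde P(A_x)\le1$, (S2) gives

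$$
\Pi(\mathbb B_\varepsilon(p))\ge c^D\Big(\frac\varepsilon4\Big)^{D+c-1}\frac{\Gamma(c)}{\Gamma(D+c)}\prod_xP_0(A_x).
$$

We have $P_0(A_x)\gtrsim\alpha_0^{a+M}/(a+M)$ and $\log\Gamma(D+c)=O(DM)$. This proves the right-hand inequality in (a).

**Part 2: a counting bound.** Fix $\delta\in(0,1/6)$. We claim that, for $M$ large in terms of $\delta$ and $c$,

$$
\mathbb P\Big(\|\tilde f-p\|_1\le\zeta,\ \ \int_{\{\alpha\le\alpha_0\}}(1-2\alpha)^M\,\mathrm d\tilde P\ge3\delta+\zeta\Big)\le\alpha_0^{\delta DM/16} \tag{S20}
$$

for all $\alpha_0<1/2$, all $\zeta>0$ and all $p$ with $\max_xp(x)\le2/D$.

The part of the integral over $A_x$ is at most $\min\{\tilde P(A_x),\tilde f(x)\}$. Let $R=\{x:\tilde P(A_x)\ge\delta/D\}$. On the event in (S20),

$$
3\delta+\zeta\le\delta+\tilde f(R)\le\delta+\zeta+2|R|/D,
$$

so $|R|\ge\delta D$.

By Hoeffding's inequality, at most $De^{-M/8}$ graphs are at distance less than $M/4$ from $\mathcal G_0$. For large $M$, the set $R$ therefore contains $k=\lceil\delta D/2\rceil$ graphs at distance at least $M/4$. Each such graph has $P_0(A_x)\le\alpha_0^{M/4}$.

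Put $c'=\max\{c,1\}$. For any $k$ distinct graphs, (S2) gives

$$
\mathbb E\prod\tilde P(A_x)=\frac{c^k\,\Gamma(c)}{\Gamma(c+k)}\prod P_0(A_x)\le\frac{c'^k}{k!}\prod P_0(A_x).
$$

By Markov's inequality and a union bound, the probability in (S20) is at most

$$
\binom Dk\Big(\frac D\delta\Big)^k\frac{c'^k}{k!}\,\alpha_0^{kM/4}\le\Big(\frac{4e^2c'}{\delta^3}\Big)^k\alpha_0^{kM/4}\le\alpha_0^{kM/8}.
$$

The last step holds once $2^{M/8}\ge4e^2c'/\delta^3$. This proves (S20).

**Part 3: upper bound on the prior mass.** Let $\chi(x)=1$ if $x$ has an even number of edges, and $\chi(x)=-1$ otherwise. Independence of the edges under the CER kernel gives

$$
\sum_y\chi(y)\tilde f(y)=\int\chi(x)(1-2\alpha)^M\,\mathrm d\tilde P(x,\alpha)\le\int(1-2\alpha)^M\,\mathrm d\tilde P. \tag{S21}
$$

Take $p=(1+\chi)/D$, and suppose that $\tilde f\in\mathbb B_\varepsilon(p)$ with $\varepsilon\le1/32$. Then $\|\tilde f-p\|_1\le1/4$. By (1), the odd graphs have $\tilde f$-mass at most $\varepsilon$. Hence (S21) gives $\int\{1-(1-2\alpha)^M\}\,\mathrm d\tilde P\le2\varepsilon$.

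Let $\alpha_0=8\varepsilon/M$. For $\alpha>\alpha_0$ the last integrand is at least $1-e^{-16\varepsilon}\ge8\varepsilon$, so $\tilde P(\alpha>\alpha_0)\le1/4$. Therefore

$$
\int_{\{\alpha\le\alpha_0\}}(1-2\alpha)^M\,\mathrm d\tilde P\ge\tfrac34-2\varepsilon\ge\tfrac58 .
$$

By (S20) with $\delta=1/8$ and $\zeta=1/4$, we get $\Pi(\mathbb B_\varepsilon(p))\le(8\varepsilon/M)^{DM/128}$. Since $M/\varepsilon\ge64$, the left-hand inequality in (a) follows with $C_1=1/256$.

**Part 4: sufficiency in (b).** Fix $\zeta>0$, and let $\varepsilon=\min\{\zeta^2/16,1/32\}$. By Pinsker's inequality, (S16) with $\varepsilon'=2\varepsilon$, and (a),

$$
\Pi_n(\|\tilde f-\hat p_n\|_1>\zeta/2)\le\exp\{-n\varepsilon+C_2DM\log(M/\varepsilon)\}.
$$

This tends to zero if $n/(DM\log M)\to\infty$. Under the same condition, $\sup_p\mathbb E_p\|\hat p_n-p\|_1\le\sqrt{D/n}\to0$. Uniform consistency follows.

**Part 5: necessity in (b).** Suppose that $n\le LDM\log M$ along a subsequence, for some $L\ge1$. Choose $\delta>0$ with $72\delta L\le1/64$, and put

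$$
\theta=6\delta,\qquad p=(1+\theta\chi)/D,\qquad E=\{f:\|f-p\|_1\le\delta\}.
$$

On $E$, the left side of (S21) is at least $5\delta$. For $\alpha>\alpha_0=M^{-1/2}$ and large $M$, we have $(1-2\alpha)^M\le e^{-2\sqrt M}\le\delta$. So (S20) applies with $\zeta=\delta$, and

$$
\Pi(E)\le\exp\{-\delta DM(\log M)/32\}.
$$

If $W_1\ge e^{-\theta^2/2}$ and the first atom has $2\alpha\ge e^{-\theta^2/(2M)}$, then $\tilde f\ge W_1\alpha^M\ge e^{-\theta^2}/D$ at every graph. This event has probability at least $\kappa/M$, for some $\kappa>0$ depending on $\delta,a,b,c$.

Next, $\mathbb E_p\prod_i(1+\theta\chi(X_i))=(1+\theta^2)^n$. By Markov's inequality, the product is at most $Me^{n\theta^2}$ with probability at least $1-1/M$. In that case the likelihood ratio with respect to $p$ satisfies $\int\mathcal L_n\,\mathrm d\Pi\ge\kappa M^{-2}e^{-2n\theta^2}$. Hence

$$
\mathbb E_p\Pi_n(E)\le\frac1M+\frac{M^2}\kappa e^{72\delta^2n}\,\Pi(E)\le\frac1M+\frac{M^2}\kappa\exp\{-\delta DM(\log M)/64\}.
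$$

The right side tends to zero along the subsequence, so uniform consistency fails for $\zeta=\delta$. ∎
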